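\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assumpt}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\wt}{\widetilde}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\BM}{\mathsf{BM}_d}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\tQ}{\widetilde{\bm{Q}}}
\newcommand{\tpi}{\widetilde{\bm{\pi}}}
\newcommand{\nQ}{{}_{(n)}\bm{Q}}
\newcommand{\npi}{{}_{(n)}\bm{\pi}}

\title{A stationary coupling proof of Masuyama's error bound\\ for block-augmented truncations}
\author{Claude}
\date{Autonomous unpublished manuscript}

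\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Masuyama's total variation bound for the stationary distribution of a truncated continuous-time Markov chain. The chain is assumed to be block-wise dominated by a non-explosive, irreducible, block-monotone chain that satisfies an exponential drift condition outside level zero, with a block-increasing drift function. Transition rates may be unbounded. We run the original, truncated and dominating chains as one stationary process. The first two can differ only if the third has passed the truncation level since its last visit to level zero. Estimating the probability of this event gives the bound with smaller constants, and for every block-augmented truncation rather than only the last-column one. For ergodic block-monotone chains, the same coupling proves the convergence of all block-augmented truncations and the optimality of the last-column one.
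\end{abstract}

\section{Introduction}

This paper concerns continuous-time Markov chains whose state consists of an unbounded level and one of finitely many phases. To approximate the stationary distribution $\bm\pi$ of such a chain, one can keep the levels $0,\dots,n$ and redirect the jumps that would leave them, preserving the target phase. The result is a {\it block-augmented truncation}. Redirecting all these jumps to level $n$ gives the {\it last-column-block-augmented (LC-block-augmented) truncation}, whose stationary distribution is written $\npi_n$.

Gibson and Seneta~\cite{GS} proved the convergence of augmented truncations, and the optimality of the last-column one, for monotone chains in discrete time. Li and Zhao~\cite{LZ} treated block-monotone chains; see \cite{HT,IGL} for further convergence results. Tweedie~\cite{Tw} and Liu~\cite{Liu} obtained computable error bounds for monotone chains, and Masuyama~\cite{M15,M16} extended them to block-monotone chains. In continuous time, the main theorem of Masuyama~\cite[Theorem~5.1]{M17} states that
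\begin{equation}\label{old}
\|\npi_n-\bm\pi\|\le \frac bc\Bigg(4e^{-ct}+2t\sum_{j}\frac{|\wt q(n,j;n,j)|}{v(n,j)}\Bigg),
\qquad n\ge1,\ t\ge0.
\end{equation}
Here the $\wt q$'s are the rates of a non-explosive, irreducible, block-monotone chain that dominates the original one, and $b,c,v$ come from a drift condition for it (Assumptions~\ref{A1} and \ref{A2} below). Later work \cite{M17b,LLM} gives different bounds without monotonicity; those of \cite{M17b} use the Poisson equation and contain an additional constant defined through the resolvent. We know of no proof of (\ref{old}) other than the original one.

That proof follows Tweedie in splitting the error into three terms. Two are distances from equilibrium at time $t$, and each is estimated with six coupled chains. The third compares two transient distributions, by means of a differential inequality and a truncation of the dominating chain. These estimates rest on comparison theorems for transition functions and on pathwise orderings obtained as limits of skeleton chains.

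We instead couple the two stationary distributions directly. The original and truncated chains run below the dominating chain. They meet whenever it visits level zero, and they cannot separate while it stays below level $n$. Hence they agree at time $t$ unless, during $[0,t]$, the dominating chain avoids level zero or crosses upward to a level $\ge n$. These two events account for the two terms of the bound. The argument needs no convergence-rate theorem, no comparison of transition functions and no skeleton limit. Under the same assumptions, it replaces the $4$ in (\ref{old}) by $2$ and the sum by a maximum, and it applies to every block-augmented truncation.

The ingredients have precedents. Coupling ordered chains at the bottom state, and bounding the coupling time by a drift function, is the method of Lund, Meyn and Tweedie~\cite{LMT}. Drawing a common phase and then a common quantile is the discrete-time construction of \cite[Lemmas~A.1 and A.2]{M15}. Order-preserving couplings defined by their rates are studied in \cite{LS,CCS}. A stationary dominating process that forces coalescence is the device of dominated coupling from the past \cite{KM}. Infanger and Glynn~\cite{IG} couple a chain with its truncation until the first attempted exit, in order to prove the convergence of fixed-state augmentations. Our contribution is to combine these ideas so that the truncation error reduces to a hitting time and a stationary crossing rate of the dominating chain alone.

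Two points in \cite{M17} need comment. First, non-explosion of the dominating chain is used there to define $\bm\pi$ but is not listed among the hypotheses of (\ref{old}). We list it, and show that it cannot be omitted (Remark~\ref{rem-reg}). Second, we recover the ordering and convergence theorem \cite[Theorem~4.1]{M17} except for its claim that first-column augmentation gives the smallest stationary distribution. That claim is false (Remark~\ref{rem-FC}), and it plays no role in (\ref{old}).

Five sections follow. Section~\ref{s2} fixes the notation, and Section~\ref{s3} records two consequences of block monotonicity. Section~\ref{s4} constructs the coupling. Section~\ref{s5} proves the error bound, which Section~\ref{s6} illustrates with a queue.

\section{Basic definitions and notation}\label{s2}

Let $\bbD=\{1,\dots,d\}$, $\bbF=\{0,1,\dots\}\times\bbD$ and $\bbF^{\le n}=\{0,\dots,n\}\times\bbD$. A state $(k,i)$ has {\it level} $k$ and {\it phase} $i$. Vectors on $\bbF^{\le n}$ are extended to $\bbF$ by zeros. For a summable row vector $\bm\mu$, put
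\[
\|\bm\mu\|=\sum_{(k,i)\in\bbF}|\mu(k,i)|,\qquad \mu({\ge}\ell,j)=\sum_{m\ge\ell}\mu(m,j).
\]
The tail sums of row $(k,i)$ of a matrix $\Q=(q(k,i;\ell,j))$ are written $q(k,i;{\ge}\ell,j)$.

A {\it generator} has finite entries, nonnegative off-diagonal entries and zero row sums. It is {\it regular} if its chain does not explode from any initial state, and {\it ergodic} if it is regular, irreducible and positive recurrent. Throughout, $\Q$ and $\tQ$ are generators on $\bbF$. The following notions are those of \cite{M17}.

\begin{defn}
We write $\bm\mu\prec_d\bm\eta$ ({\it block-wise dominance}) if $\mu({\ge}\ell,j)\le\eta({\ge}\ell,j)$ for all $(\ell,j)\in\bbF$. We write $\Q\prec_d\tQ$ if this relation holds row by row.
\end{defn}

\begin{defn}
We call $\tQ$ {\it block-monotone}, and write $\tQ\in\BM$, if
\begin{equation}\label{BM}
\wt q(k-1,i;{\ge}\ell,j)\le \wt q(k,i;{\ge}\ell,j)
\qquad\text{whenever $k\ge1$ and $(\ell,j)\ne(k,i)$.}
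\end{equation}
A column vector $\bm v$ is {\it block-increasing} if $v(k,i)$ is nondecreasing in $k$ for each $i$.
\end{defn}

We use the following textbook facts about regular chains (see, e.g., \cite{An,Br}). If some state is accessible from every state, then there is at most one stationary distribution, and there is one if that state is positive recurrent. The transition probabilities of an irreducible chain tend to zero unless the chain is positive recurrent. In that case they tend to the stationary distribution, which solves the balance equations. The expected number of jumps of a given type up to a bounded stopping time is the expected time integral of their rate. We also use Dynkin's formula up to the exit time from a finite set.

The marginals of our coupling will be identified by the usual lumping criterion (cf.\ \cite{BY}).

\begin{prop}\label{lump}
Let $\{W_t\}$ be a regular chain on a countable set, let $f$ map this set onto $E$, and let $\bm A=(a(s,s'))$ be a generator on $E$. Suppose that the total rate from $w$ into $f^{-1}(s')$ is $a(f(w),s')$ for all $w$ and all $s'\ne f(w)$. Then $\{f(W_t)\}$ is a Markov chain with generator $\bm A$, and $\bm A$ is regular.
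\end{prop}

\begin{proof}
Start from any $w$, put $s=f(w)$, and let $T$ be the first time at which $f(W_t)\ne s$. Counting jumps gives
\[
\PP(T\le t,\ f(W_T)=s')=a(s,s')\int_0^t\PP(T>u)\,du,\qquad s'\ne s.
\]
Summing over $s'$ yields $\PP(T>t)=e^{a(s,s)t}$. Thus the holding time and the next state have the joint law prescribed by $\bm A$, whatever $w\in f^{-1}(s)$ is. Iterate by the strong Markov property. There is no explosion, because $f(W_t)$ jumps only when $W_t$ does.
\end{proof}

\section{Block-monotone continuous-time Markov chains}\label{s3}

Although the rates may be unbounded, the rows up to a given level $z$ can be uniformized together. Put
\[
\theta(z)=1+2\max_{(k,i)\in\bbF^{\le z}}\max\{|q(k,i;k,i)|,\,|\wt q(k,i;k,i)|\}.
\]
For $k\le z$, let $\bm p_z(k,i)$ and $\wt{\bm p}_z(k,i)$ be row $(k,i)$ of $\bm I+\Q/\theta(z)$ and of $\bm I+\tQ/\theta(z)$, respectively. These are probability vectors with mass at least $1/2$ at $(k,i)$.

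\begin{lem}\label{step}
If $\Q\prec_d\tQ\in\BM$, then, for $k\le z$ and $i\in\bbD$,
\begin{equation}\label{order}
\bm p_z(k,i)\prec_d\wt{\bm p}_z(k,i)\prec_d\wt{\bm p}_z(k+1,i)\prec_d\cdots\prec_d\wt{\bm p}_z(z,i).
\end{equation}
All these vectors have the same phase marginal. Given the phase, their level distributions increase stochastically from left to right.
\end{lem}

\begin{proof}
The first relation follows from $\Q\prec_d\tQ$. For $1\le m\le z$, condition (\ref{BM}) orders all tail sums of $\wt{\bm p}_z(m-1,i)$ and $\wt{\bm p}_z(m,i)$ except the one at $(\ell,j)=(m,i)$. That tail omits $(m-1,i)$ and contains $(m,i)$, so it is at most $1/2$ for the former vector and at least $1/2$ for the latter. This proves (\ref{order}). Taking $\ell=0$ shows that the phase marginals are ordered entrywise. Since each sums to one, they are equal. Dividing the tail sums by this common marginal gives the last assertion.
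\end{proof}

Let $\{(Z_t,J_t)\}$ be a chain with generator $\tQ$. When $\tQ$ is ergodic, $\tpi$ denotes its stationary distribution, and $\PP$ and $\EE$ without subscripts refer to the stationary chain. For $n\ge1$, define
\begin{align*}
\tau&=\inf\{s\ge0: Z_s=0\},\\
N_n(t)&=\#\{s\in(0,t]: Z_{s-}<n\le Z_s\},\\
r_n(i)&=\sum_{\ell<n}\sum_{j\in\bbD}\wt q(n,i;\ell,j).
\end{align*}
Thus $N_n(t)$ counts upcrossings, and $r_n(i)$ is the rate of downward jumps from $(n,i)$.

\begin{lem}\label{cross}
If $\tQ\in\BM$ is ergodic, then
\[
\EE N_n(t)\le t\sum_{k\ge n}\sum_{i\in\bbD}\wt\pi(k,i)\,r_n(i),\qquad n\ge1,\ t\ge0.
\]
\end{lem}

\begin{proof}
Summing the balance equations over the finite set $\bbF^{\le n-1}$ shows that the stationary flow out of this set equals the flow into it. Hence
\[
\EE N_n(t)=t\sum_{k\ge n}\sum_{i\in\bbD}\wt\pi(k,i)\Bigg[\sum_{\ell<n}\sum_{j\in\bbD}\wt q(k,i;\ell,j)\Bigg].
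\]
The bracket equals $-\sum_j\wt q(k,i;{\ge}n,j)$. By (\ref{BM}) it is nonincreasing in $k\ge n$, and at $k=n$ it is $r_n(i)$.
\end{proof}

\section{Block-augmented truncations}\label{s4}

\begin{defn}\label{trunc}
Let $n\ge1$. A {\it block-augmented truncation} of $\Q$ is a generator $\nQ_*$ on $\bbF^{\le n}$ with entries
\begin{equation}\label{aug}
{}_{(n)}q_*(k,i;\ell,j)=q(k,i;\ell,j)+q(k,i;{\ge}n+1,j)\,\alpha_{k,i,j}(\ell),
\end{equation}
where each $\alpha_{k,i,j}$ is a probability distribution on $\{0,\dots,n\}$. When every $\alpha_{k,i,j}$ is the point mass at $m$, we write $\nQ_m$. In particular, $\nQ_n$ is the LC-block-augmented truncation. The stationary distributions are denoted by $\npi_*$ and $\npi_m$.
\end{defn}

The next lemma is the main step of the paper.

\begin{lem}\label{couple}
Suppose that $\Q\prec_d\tQ\in\BM$ and that $\tQ$ is ergodic. Then $\Q$ is regular, $\Q$ and every $\nQ_*$ have unique stationary distributions $\bm\pi$ and $\npi_*$, and
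\begin{equation}\label{key}
\|\npi_*-\bm\pi\|\le2\,\PP(\tau>t)+2\,\PP(N_n(t)\ge1),\qquad t\ge0.
\end{equation}
\end{lem}

\begin{proof}
We first construct a chain $W_t=(X_t,Y_t,Z_t,J_t)$ on
\[
S=\{(x,y,z,i): 0\le x\le z,\ 0\le y\le\min(z,n),\ i\in\bbD\}.
\]
At rate $\theta(z)$, the state $(x,y,z,i)$ is updated to $(x',y',z',j)$ as follows.
\begin{enumerate}
\item Draw $j$ from the common phase marginal of $\bm p_z(x,i)$, $\bm p_z(y,i)$ and $\wt{\bm p}_z(z,i)$.
\item Draw an independent uniform variable $U$ on $(0,1)$. Let $x'$, $y^\circ$ and $z'$ be the $U$-quantiles of the level distributions of these three vectors, given phase $j$.
\item If $y^\circ\le n$, put $y'=y^\circ$. Otherwise draw $y'$ from $\alpha_{y,i,j}$.
\end{enumerate}
Lemma~\ref{step} gives $x'\le z'$ and $y'\le y^\circ\le z'$, so the new state lies in $S$. Moreover,
\begin{equation}\label{stick}
x=y\ \text{ and }\ z'\le n\quad\Longrightarrow\quad x'=y^\circ=y'.
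\end{equation}

Next we identify the marginals. The update rate and the update law of $(Z,J)$ depend only on $(Z,J)$, so this pair is a $\tQ$-chain with fictitious self-transitions added. It has finitely many sojourns in bounded time, and each sojourn contains finitely many updates. Hence $W$ is regular. Whatever the other coordinates are, $(X,J)$ moves from $(x,i)$ to a different state $(\ell,j)$ at rate $q(x,i;\ell,j)$, since the factor $\theta(z)$ cancels. Likewise $(Y,J)$ moves at the rates (\ref{aug}). By Proposition~\ref{lump}, these pairs are regular chains with generators $\Q$ and $\nQ_*$.

Now $W_t=(0,0,0,1)$ exactly when $(Z_t,J_t)=(0,1)$. Since $\tQ$ is ergodic, this state of $W$ is positive recurrent and accessible from all of $S$. Thus $W$ has a stationary distribution, and its marginals are stationary for $\Q$, $\nQ_*$ and $\tQ$. They are the unique stationary distributions, because under each of these generators $(0,1)$ is accessible from every state.

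Finally, run $W$ in stationarity. Suppose that $\tau\le t$ and $N_n(t)=0$. Then $X_\tau=Y_\tau=0$, and $Z_s<n$ for all $s\in[\tau,t]$, so (\ref{stick}) gives $X_t=Y_t$. The coupling inequality $\|\npi_*-\bm\pi\|\le2\PP(X_t\ne Y_t)$ now yields (\ref{key}).
\end{proof}

\begin{rem}
In \cite[Definition~4.1]{M17}, $\nQ_*$ is extended to $\bbF$ by keeping the rates within each level $k>n$ and sending all exits from that level into the closed set $\bbF^{\le n}$. In the setting of Lemma~\ref{couple}, the $\Q$-chain can reach level zero from every state. The added states are therefore transient, and the extension does not change $\npi_*$.
\end{rem}

The coupling also gives the following theorem, which is not needed for the error bound.

\begin{thm}\label{thm-order}
Suppose that $\Q\prec_d\tQ\in\BM$ and that $\tQ$ is ergodic.
\begin{enumerate}
\item[(a)] As $n\to\infty$, $\|\npi_*-\bm\pi\|\to0$, uniformly over block-augmented truncations.
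\item[(b)] If $\Q=\tQ$, then $\npi_*\prec_d\npi_n\prec_d\bm\pi$ for every $n\ge1$ and every $\nQ_*$.
\end{enumerate}
\end{thm}

\begin{proof}
The right side of (\ref{key}) does not depend on the augmentation. By regularity, $\PP(N_n(t)\ge1)\le\PP(\sup_{s\le t}Z_s\ge n)\to0$ as $n\to\infty$. By recurrence, $\PP(\tau>t)\to0$ as $t\to\infty$. This proves (a).

For (b), repeat the construction on the states with $y\le x\le\min(z,n)$, but take $\min(x',n)$ as the new first coordinate. Since $\Q=\tQ$, (\ref{order}) gives $y^\circ\le x'\le z'$. Hence $y'\le\min(y^\circ,n)\le\min(x',n)$, and this set of states is closed. The pair $(X,J)$ now has generator $\nQ_n$. As before there is a stationary version, and $Y_0\le X_0\le Z_0$ with a common phase proves (b).
\end{proof}

\begin{rem}\label{rem-FC}
Theorem~4.1 of \cite{M17} also asserts that $\npi_0\prec_d\npi_*$ for ergodic $\Q\in\BM$. This can fail. Let $d=1$, and let the chain jump from $k$ to $k+1$ at rate $1$, to $k+2$ at rate $2$, and (if $k\ge1$) to $0$ at rate $1$. It is monotone and ergodic, and
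\[
{}_{(2)}\Q_0=\begin{pmatrix}-3&1&2\\3&-4&1\\4&0&-4\end{pmatrix},\qquad
{}_{(2)}\Q_1=\begin{pmatrix}-3&1&2\\1&-2&1\\1&3&-4\end{pmatrix}.
\]
The stationary distributions are $(16,4,9)/29$ and $(1,2,1)/4$. The first gives more mass to level $2$ than the second.
\end{rem}

\section{Error bounds for block-augmented truncations}\label{s5}

We now estimate the two terms in (\ref{key}). The hypotheses are Assumptions~5.1 and 5.2 of \cite{M17}, with regularity made explicit.

\begin{assumpt}\label{A1}
$\Q\prec_d\tQ\in\BM$, and $\tQ$ is regular and irreducible.
\end{assumpt}

\begin{assumpt}\label{A2}
For some $b,c\in(0,\infty)$ and some block-increasing $\bm v$ with entries in $[1,\infty)$,
\begin{equation}\label{drift}
\tQ\bm v\le-c\bm v+b\bm 1_0,
\end{equation}
where $\bm 1_0$ is the indicator of level zero.
\end{assumpt}

\begin{rem}\label{rem-reg}
In \cite{M17}, $\tQ$ is taken to be ergodic immediately after Assumption~5.2, and $\bm\pi$ is defined through Lemma~3.5 there, which requires $\tQ$ to be regular. Regularity is automatic if $\tQ$ is bounded, or if $\min_iv(k,i)\to\infty$ \cite{MT}.

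In general it cannot be omitted. Let $d=1$, and let $\Q=\tQ$ have rate $2^k$ from $k$ to $k+1$ and rate $1$ from each $k\ge1$ to $0$. This generator is monotone and irreducible. It satisfies (\ref{drift}) with $v(0)=1$, $v(k)=2$ for $k\ge1$, $c=1/2$ and $b=3/2$. If $\bm\pi\Q=\bm0$ and $f_k=2^k\pi(k)$, then $f_k=f_{k-1}/(1+2^{-k})$ and $f_0=\sum_{k\ge1}\pi(k)=f_0-\lim_kf_k$. Since $\prod_k(1+2^{-k})<\infty$, this forces $\bm\pi=\bm0$. So there is no stationary distribution to approximate.
\end{rem}

The following consequences of the drift condition are standard \cite{MT,LMT}; we include their proof.

\begin{lem}\label{lyap}
If $\tQ$ is regular and irreducible and Assumption~\ref{A2} holds, then $\tQ$ is ergodic,
\[
\tpi\bm v\le\frac bc,\qquad\text{and}\qquad\PP(\tau>t)\le\frac bc\,e^{-ct}\quad(t\ge0).
\]
\end{lem}

\begin{proof}
Put $V_s=v(Z_s,J_s)$ and $T_m=\inf\{s\ge0:Z_s>m\}$. Regularity gives $T_m\uparrow\infty$. Apply Dynkin's formula to $V_s\ge0$ at time $t\wedge T_m$, use (\ref{drift}), and let $m\to\infty$. By monotone convergence,
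\[
c\int_0^t\EE_{(k,i)}V_s\,ds\le v(k,i)+b\int_0^t\PP_{(k,i)}(Z_s=0)\,ds.
\]
The left side is at least $ct$, so $\PP_{(k,i)}(Z_s=0)$ does not tend to zero. As level zero is finite, the chain is positive recurrent. Dividing by $t$, letting $t\to\infty$ and using Fatou's lemma, we obtain $c\,\tpi\bm v\le b$.

Outside level zero, $\tQ\bm v+c\bm v\le\bm0$. Dynkin's formula for $e^{cs}V_s$ at $\rho=t\wedge\tau\wedge T_m$ therefore gives
\[
v(k,i)\ge\EE_{(k,i)}[e^{c\rho}V_\rho]\ge e^{ct}\,\PP_{(k,i)}(\tau\wedge T_m>t).
\]
Let $m\to\infty$ and average over $\tpi$.
\end{proof}

\begin{thm}\label{main}
Under Assumptions~\ref{A1} and \ref{A2}, $\Q$ and each block-augmented truncation $\nQ_*$, $n\ge1$, have unique stationary distributions, and for all $t\ge0$,
\begin{equation}\label{new}
\|\npi_*-\bm\pi\|\le\frac{2b}{c}\big(e^{-ct}+t\,\varepsilon_n\big),
\qquad\text{where}\quad\varepsilon_n=\max_{i\in\bbD}\frac{r_n(i)}{v(n,i)}.
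\end{equation}
In particular, (\ref{old}) holds.
\end{thm}

\begin{rem}
If $0<\varepsilon_n\le c$, the best choice is $t=c^{-1}\log(c/\varepsilon_n)$, which gives
\[
\|\npi_*-\bm\pi\|\le\frac{2b\,\varepsilon_n}{c^2}\Big(1+\log\frac{c}{\varepsilon_n}\Big).
\]
\end{rem}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{lyap}, $\tQ$ is ergodic, so Lemmas~\ref{cross} and \ref{couple} apply. Since $\bm v$ is block-increasing, $r_n(i)\le\varepsilon_nv(k,i)$ for all $k\ge n$. Hence
\[
\PP(N_n(t)\ge1)\le\EE N_n(t)\le t\,\varepsilon_n\,\tpi\bm v\le\frac bc\,t\,\varepsilon_n.
\]
Inserting this and $\PP(\tau>t)\le(b/c)e^{-ct}$ into (\ref{key}) proves (\ref{new}). To obtain (\ref{old}), take $\nQ_*=\nQ_n$ and note that $r_n(i)\le|\wt q(n,i;n,i)|$.
\end{proof}

\section{Application}\label{s6}

Consider the queue of \cite[Section~6.1]{M17}. Customers arrive in a batch Markovian arrival process with $d\times d$ rate matrices $\bm D(0),\bm D(1),\dots$, and depart at rate $\mu(k)$ when $k$ are present, with $\mu(0)=0$. The nonzero blocks of its generator $\Q\in\BM$ are
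\[
\Q(k;k-1)=\mu(k)\bm I,\qquad\Q(k;k)=\bm D(0)-\mu(k)\bm I,\qquad\Q(k;k+m)=\bm D(m)\quad(m\ge1).
\]
Suppose that $\Q$ is irreducible, and that $\beta>1$, $\delta\ge0$ and a vector $\bm u$ with entries at least one satisfy
\[
\sum_{m\ge0}\beta^m\bm D(m)\bm u=\delta\bm u,\qquad c:=(1-\beta^{-1})\inf_{k\ge1}\mu(k)-\delta>0.
\]
Following \cite{M17}, take $v(k,i)=\beta^ku(i)$. Then $(\Q\bm v)(k,i)=\{\delta-(1-\beta^{-1})\mu(k)\}v(k,i)$. Thus (\ref{drift}) holds with $\tQ=\Q$ and $b=(c+\delta)\max_iu(i)$, and $\Q$ is regular by Remark~\ref{rem-reg}. Since $r_n(i)=\mu(n)$, Theorem~\ref{main} gives, for every block-augmented truncation,
\[
\|\npi_*-\bm\pi\|\le\frac{2b}{c}\big(e^{-ct}+t\,\mu(n)\beta^{-n}\big),\qquad n\ge1,\ t\ge0.
\]

\begin{thebibliography}{99}

\bibitem{An}
W.J.~Anderson, Continuous-Time Markov Chains, Springer, New York, 1991.

\bibitem{BY}
F.~Ball, G.F.~Yeo, Lumpability and marginalisability for continuous-time Markov chains, Journal of Applied Probability 30 (1993) 518--528.

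\bibitem{Br}
P.~Br\'emaud, Markov Chains: Gibbs Fields, Monte Carlo Simulation, and Queues, Springer, New York, 1999.

\bibitem{CCS}
D.~Cappelletti, G.~Cuniberti, P.~Siri, Computable sufficient conditions for comparing stochastic reaction networks with mass-action or monotone kinetics, arXiv:2604.00756 (2026).

\bibitem{GS}
D.~Gibson, E.~Seneta, Monotone infinite stochastic matrices and their augmented truncations, Stochastic Processes and their Applications 24 (1987) 287--292.

\bibitem{HT}
A.G.~Hart, R.L.~Tweedie, Convergence of invariant measures of truncation approximations to Markov processes, Applied Mathematics 3 (2012) 2205--2215.

\bibitem{IG}
A.~Infanger, P.W.~Glynn, On convergence of a truncation scheme for approximating stationary distributions of continuous state space Markov chains and processes, arXiv:2206.11738 (2022).

\bibitem{IGL}
A.~Infanger, P.W.~Glynn, Y.~Liu, On convergence of general truncation-augmentation schemes for approximating stationary distributions of Markov chains, arXiv:2203.15167 (2022).

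\bibitem{KM}
W.S.~Kendall, J.~M{\o}ller, Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes, Advances in Applied Probability 32 (2000) 844--865.

\bibitem{LZ}
H.~Li, Y.Q.~Zhao, Stochastic block-monotonicity in the approximation of the stationary distribution of infinite Markov chains, Stochastic Models 16 (2000) 313--333.

\bibitem{Liu}
Y.~Liu, Augmented truncation approximations of discrete-time Markov chains, Operations Research Letters 38 (2010) 218--222.

\bibitem{LLM}
Y.~Liu, W.~Li, H.~Masuyama, Error bounds for augmented truncation approximations of continuous-time Markov chains, Operations Research Letters 46 (2018) 409--413.

\bibitem{LS}
F.J.~L\'opez, G.~Sanz, Markovian couplings staying in arbitrary subsets of the state space, Journal of Applied Probability 39 (2002) 197--212.

\bibitem{LMT}
R.B.~Lund, S.P.~Meyn, R.L.~Tweedie, Computable exponential convergence rates for stochastically ordered Markov processes, The Annals of Applied Probability 6 (1996) 218--237.

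\bibitem{M15}
H.~Masuyama, Error bounds for augmented truncations of discrete-time block-monotone Markov chains under geometric drift conditions, Advances in Applied Probability 47 (2015) 83--105.

\bibitem{M16}
H.~Masuyama, Error bounds for augmented truncations of discrete-time block-monotone Markov chains under subgeometric drift conditions, SIAM Journal on Matrix Analysis and Applications 37 (2016) 877--910.

\bibitem{M17}
H.~Masuyama, Continuous-time block-monotone Markov chains and their block-augmented truncations, Linear Algebra and its Applications 514 (2017) 105--150; arXiv:1511.04669.

\bibitem{M17b}
H.~Masuyama, Error bounds for last-column-block-augmented truncations of block-structured Markov chains, Journal of the Operations Research Society of Japan 60 (2017) 271--320; corrected version, arXiv:1601.03489.

\bibitem{MT}
S.P.~Meyn, R.L.~Tweedie, Stability of Markovian processes III: Foster--Lyapunov criteria for continuous-time processes, Advances in Applied Probability 25 (1993) 518--548.

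\bibitem{Tw}
R.L.~Tweedie, Truncation approximations of invariant measures for Markov chains, Journal of Applied Probability 35 (1998) 517--536.

\end{thebibliography}
\end{document}
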